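# A short proof of the error bound for learning from positive data

Claude

*Autonomous unpublished manuscript*

## Abstract

Muggleton proved in 1996 that a Bayesian learner which sees $m$ positive examples, and considers only $O(m)$ hypotheses, has expected error at most $\frac{2.33+2\ln m}{m}$. This paper gives a short, elementary proof of that theorem for the same learner and with the same constants. Within the part of the hypothesis space which is searched, a target and an output at distance $d$ occur together with probability at most $e^{-md}$. The theorem then follows by counting pairs and applying Jensen's inequality once. The proof needs no separate treatment of errors of omission and commission, no derivatives, no entropy estimate and no optimisation of parameters. A slightly longer version of the argument gives the bound $\frac{5.3}{m}$.

## 1 Introduction

Gold [5] established that positive examples do not suffice to identify the regular languages in the limit. Muggleton [8] showed that the position changes when targets and examples are drawn at random and only small expected error is required. His learner maximises posterior probability over an initial segment of the hypothesis space, and his main theorem [8, Theorem 1] bounds its expected error by $\frac{2.33+2\ln m}{m}$.

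The obstacle to such a result is that positive examples never refute an over-general hypothesis. The proof in [8] therefore handles the two kinds of error differently. Commission is bounded in terms of omission and the size of the target, using a case split and a derivative calculation. Averaging the size term requires a numerical estimate of the entropy of the prior. Omission is bounded by a union bound at a threshold $\epsilon$, which is then optimised.

The proof below avoids these steps by considering the *joint* probability of a target and an output. The comparison made by the learner allows this probability to be bounded as though the examples came from whichever of the two is more general. Over-general and over-specific outputs are then covered by the same inequality.

Section 2 fixes the framework, and Section 3 describes the learner and the idea of the proof. The bounds are stated in Section 4. Section 5 compares the argument with earlier work. Appendix A contains the complete proofs, which quote no result other than Jensen's inequality.

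## 2 The positive example framework

The setting is that of [8]. Let $D_X$ be a probability distribution on a countable instance space $X$, and let $D_{\mathcal H}$ be a prior distribution on a countable hypothesis space $\mathcal H\subseteq 2^X$. The *generality* of a set $H\subseteq X$ is $g(H)=D_X(H)$.

A target $T$ is drawn from $D_{\mathcal H}$. The examples $E=\langle x_1,\ldots,x_m\rangle$ are then drawn independently from $D_X$ conditioned on $T$. For this conditioning to be defined, hypotheses must have positive generality, as is implicit in [8]. The error of $H$ is

$$\mathrm{Error}(H,T)=g(T\setminus H)+g(H\setminus T).$$

The expected error of a learner $L$ is $EE(m)=\mathbb E[\mathrm{Error}(L(E),T)]$, where the expectation is over both $T$ and $E$.

## 3 Bayes' posterior maximisation

A hypothesis is *consistent* if it contains every example. By Bayes' theorem, the posterior probability of a consistent hypothesis is proportional to

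$$f_m(H)=\frac{D_{\mathcal H}(H)}{g(H)^m}.$$

List the hypotheses as $H_1,H_2,\ldots$ in decreasing order of prior probability, and for real $n>0$ put $\mathcal H_n=\{H_i:i\le n\}$. Muggleton's learner $L$ returns a consistent member of $\mathcal H_n$ with the greatest value of $f_m$, breaking ties arbitrarily. If no member is consistent, it returns $\{x_1,\ldots,x_m\}$.

The proof rests on a second reading of $f_m$. For fixed hypotheses $G$ and $H$,

$$\Pr(T=G\text{ and }H\text{ is consistent})=g(G\cap H)^m f_m(G).$$

The first factor on the right is symmetric in $G$ and $H$. If $L$ can prefer $H$ to a consistent $G$, then the second factor equals $\min\{f_m(G),f_m(H)\}$, which is also symmetric. It therefore no longer matters which of the two was the target.

## 4 Analysis of expected error

**Theorem 1 Muggleton's bound for positive examples.** *Suppose that $0<g(H)\le\frac12$ for all $H\in\mathcal H$, and that $D_{\mathcal H}(H_i)=a/i^2$, where $a=6/\pi^2\approx0.608$. Let $m\ge1$, and let $L$ be the learner of Section 3 with $n=am$. Then*

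$$EE(m)\le\frac{2.33+2\ln m}{m}.$$

**Proof.** See Appendix A. □

Two details deserve comment. First, [8] also asks that $\mathcal H$ contain all finite subsets of $X$. This serves only to place the default output in $\mathcal H$, and it is not assumed here. Taken literally it conflicts with $g(H)\le\frac12$, since some finite subset of a countable space has probability above $\frac12$.

Second, $n=am$ is not an integer. The estimate $\Pr(T\notin\mathcal H_n)\le a/n$ used in [8] holds for integer $n$, but at $m=3$ it would read $1-a\le\frac13$, which is false. The proof given here allows for the rounding.

The proof of Theorem 1 replaces the prior probabilities of the members of $\mathcal H_n$ by 1. Keeping them removes the logarithm, which improves the bound for every $m\ge5$. This refinement is not needed for Theorem 1.

**Theorem 2 A bound without the logarithm.** *Under the assumptions of Theorem 1, $EE(m)\le\frac{5.3}{m}$.*

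**Proof.** See Appendix A. □

## 5 Conclusion

Muggleton's theorem follows from one inequality for pairs of hypotheses, a count of the pairs and a telescoping sum. The form of the prior enters only in the last of these. For any prior, and any set $\mathcal S$ of $N$ hypotheses searched in place of $\mathcal H_n$, the first two steps of the proof give

$$EE(m)\le\Pr(T\notin\mathcal S)+\frac{\ln(1+N^2)}{m}.$$

The framework, the learner and Theorem 1 are due to Muggleton [8], who later studied the role of specificity in learning from one example [9]. The factor $g(H)^{-m}$ also underlies Tenenbaum's model of human concept learning [11]. Recent work on positive-only PAC learning, such as [2], concerns a different setting, in which the learner is not given $D_X$.

The general devices used here are well known. Bounding the probability that a fixed hypothesis stays consistent, and then counting hypotheses, is the argument of Blumer et al. [3]. Pairwise analysis of a maximum posterior rule is standard in hypothesis testing, as is the weighted geometric mean used for Theorem 2; see Hellman and Raviv [6] and Sason and Verdú [10]. Applying Jensen's inequality to an exponential sum over hypotheses follows Li's version [7] of the risk bound of Barron and Cover [1].

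That risk bound, as developed by Zhang [12] and by Brinda and Klusowski [4], offers the closest alternative route. Theorem 1 can be derived from [4, Corollary II.4]. The order $1/m$ in Theorem 2 can likewise be derived from [12, Corollary 3.3], so no novelty is claimed for that rate. Written out in full, however, the route through [4] must first prove the risk bound, using square roots of likelihood ratios and the product rule for Hellinger affinity. It must then convert Bhattacharyya divergence into error, estimate the entropy of the prior and bound $\sum_{H\in\mathcal H_n}\sqrt{D_{\mathcal H}(H)}$. The present proof shares with it only Jensen's inequality and the estimate of $\Pr(T\notin\mathcal H_n)$. Everything else is replaced by lines (2) and (3) of Appendix A. To the author's knowledge, this direct argument has not appeared before.

The proof depends on the learner's prior being the distribution from which the target is drawn. It would be interesting to see how far it extends to the mismatched priors raised as a research topic in [8].

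## References

[1] A.R. Barron and T.M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

[2] S. Ben-David, F. Mansouri, A. Mehrotra, and M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[4] W.D. Brinda and J.M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087, 2017.

[5] E.M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[6] M.E. Hellman and J. Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, 16(4):368–372, 1970.

[7] J.Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

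[8] S. Muggleton. Learning from positive data. In *Inductive Logic Programming (ILP-96)*, Lecture Notes in Computer Science 1314, pages 358–376. Springer, 1997.

[9] S.H. Muggleton. Hypothesizing an algorithm from one example: the role of specificity. *Philosophical Transactions of the Royal Society A*, 381:20220046, 2023.

[10] I. Sason and S. Verdú. Arimoto–Rényi conditional entropy and Bayesian $M$-ary hypothesis testing. arXiv:1701.01974, 2017.

[11] J.B. Tenenbaum. Bayesian modeling of human concept learning. In *Advances in Neural Information Processing Systems 11*. MIT Press, 1999.

[12] T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.

## A Proofs of Theorems 1 and 2

**Theorem 1 Muggleton's bound for positive examples.** *If $0<g(H)\le\frac12$ for all $H\in\mathcal H$, $D_{\mathcal H}(H_i)=a/i^2$ and $n=am$, then $L$ has $EE(m)\le\frac{2.33+2\ln m}{m}$ for every $m\ge1$.*

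**Proof.** *Step 1: one pair.* For $G,H\in\mathcal H_n$ let $q(G,H)=\Pr(T=G\text{ and }L(E)=H)$. We claim that

$$q(G,H)\le e^{-m\,\mathrm{Error}(H,G)}.\tag{1}$$

We may assume $q(G,H)>0$. The target is always consistent, so when $T=G$ the learner can return $H$ only if $f_m(G)\le f_m(H)$ and all examples lie in $G\cap H$. Put $c=g(G\cap H)$ and $u=\max\{g(G),g(H)\}$. Since prior probabilities are at most 1,

$$q(G,H)\le D_{\mathcal H}(G)\Big(\frac{c}{g(G)}\Big)^m=c^m\min\{f_m(G),f_m(H)\}\le\Big(\frac cu\Big)^m.\tag{2}$$

Since $c\le u\le\frac12$,

$$\mathrm{Error}(H,G)=g(G)+g(H)-2c\le2(u-c)\le1-\frac cu.\tag{3}$$

Thus $c/u\le1-\mathrm{Error}(H,G)\le e^{-\mathrm{Error}(H,G)}$, and (1) follows from (2).

*Step 2: all pairs.* Let $Z=\mathrm{Error}(L(E),T)$ if $T\in\mathcal H_n$, and $Z=0$ otherwise. When $T\in\mathcal H_n$ we also have $L(E)\in\mathcal H_n$. There are at most $n^2$ such pairs, so Jensen's inequality and (1) give

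$$e^{m\mathbb E[Z]}\le\mathbb E[e^{mZ}]\le1+\sum_{G,H\in\mathcal H_n}q(G,H)\,e^{m\,\mathrm{Error}(H,G)}\le1+n^2.\tag{4}$$

*Step 3: the remaining targets.* These have total probability

$$\Pr(T\notin\mathcal H_n)=\sum_{i>n}\frac a{i^2}\le2a\sum_{i>n}\Big(\frac1i-\frac1{i+1}\Big)\le\frac{2a}{n}=\frac2m.\tag{5}$$

Error never exceeds 1, and $1+n^2\le(1+a^2)m^2<1.37\,m^2<e^{0.33}m^2$. Hence (4) and (5) give

$$EE(m)\le\Pr(T\notin\mathcal H_n)+\mathbb E[Z]\le\frac{2+\ln(1+n^2)}{m}<\frac{2.33+2\ln m}{m}.\qquad\square$$

**Theorem 2 A bound without the logarithm.** *Under the same assumptions, $EE(m)\le\frac{5.3}{m}$.*

**Proof.** Fix $G=H_i\in\mathcal H_n$. Let $H=H_j$ be any output for which $r_j=\Pr(L(E)=H_j\mid T=H_i)$ is positive. With $c=g(G\cap H)$, put $\alpha=c/g(G)$ and $\beta=c/g(H)$. As in Step 1, returning $H$ requires that all examples lie in $G\cap H$ and that $f_m(G)\le f_m(H)$. Therefore

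$$r_j\le\alpha^m\le(i/j)^2\beta^m.$$

Since $g(G)\le\frac12$, we have $\alpha=1-g(G\setminus H)/g(G)\le e^{-2g(G\setminus H)}$. Likewise $\beta\le e^{-2g(H\setminus G)}$. Multiplying the first bound on $r_j$ by the square of the second, and using $\beta\le1$, gives

$$r_j^3\le(i/j)^4(\alpha\beta)^m\le(i/j)^4\,e^{-2m\,\mathrm{Error}(H,G)}.$$

With $Z$ as in Step 2, it follows that

$$\mathbb E\big[e^{2mZ/3}\mid T=H_i\big]\le i^{4/3}\sum_{j\ge1}j^{-4/3}\le i^{4/3}\Big(1+\int_1^\infty x^{-4/3}\,dx\Big)=4\,i^{4/3}.$$

By Jensen's inequality, $m\,\mathbb E[Z\mid T=H_i]\le\ln8+2\ln i$. To average over $i$, note that $(\ln x)/x^2$ decreases for $x\ge3$, so

$$\sum_{i\ge1}\frac{\ln i}{i^2}\le\frac{\ln2}{4}+\frac{\ln3}{9}+\int_3^\infty\frac{\ln x}{x^2}\,dx=\frac{\ln2}{4}+\frac{\ln3}{9}+\frac{1+\ln3}{3}<1.$$

Thus $m\,\mathbb E[Z]\le\ln8+2a$. Adding (5) gives

$$EE(m)\le\frac{2+\ln8+2a}{m}<\frac{5.3}{m}.\qquad\square$$
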